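# A Correlation Inequality for $q$-Gaussians and All Unimodal Elliptical Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royen's Gaussian correlation inequality says that coupling the blocks of a Gaussian vector can only raise the probability that each block lies in a given symmetric convex set. The result passes to Gaussian scale mixtures, but no density with bounded support is such a mixture. Here, we prove it for every elliptical law with a nonincreasing generator, for any number of blocks of any dimension. This includes all bounded-support $q$-Gaussians and the uniform distribution on an ellipsoid. The main tool is a new Prékopa-type theorem: a fourth-order refinement of log-concavity is preserved by marginalization. Together with the Price-type identity for $q$-Gaussians, it shows that the log-probability of a polyhedron becomes convex in the scale matrix after a Legendre transform. We also obtain a product-form inequality with an optimal escort exponent, and a variance comparison for pathwise gradient estimators.

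## 1 Introduction

Price's theorem [16] describes how a Gaussian expectation depends on the covariance:
$$
\nabla_\Sigma\,\mathbb E[f(x)]=\tfrac12\,\mathbb E[\nabla^2 f(x)].
$$
It is used to estimate gradients, and it gives a comparison inequality whenever the sign of the right-hand side can be determined. A central example is the following. Split a centered vector into blocks $x=(x_1,x_2)$, take origin-symmetric convex sets $A_1,A_2$, and set
$$
\Sigma_t=\begin{pmatrix}\Sigma_{11}&t\Sigma_{12}\\ t\Sigma_{21}&\Sigma_{22}\end{pmatrix}.
$$
For Gaussians, Royen [18] proved that
$$
t\longmapsto P_{\Sigma_t}(x_1\in A_1,\ x_2\in A_2)\quad\text{is nondecreasing on }[0,1];\tag{1}
$$
see also [9]. Comparing the endpoints gives the Gaussian correlation inequality $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$, which had remained open for decades after the partial results of Khatri [6], Šidák [19] and Pitt [14]. Milman [12] and Nakamura and Tsuji [13] have since proved it through inverse Brascamp–Lieb inequalities.

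Sklaviadis, Möllenhoff, Martins, Figueiredo and Khan [20] recently derived a Price-type theorem for the bounded-support $q$-Gaussians $p_m(x)\propto(R^2-x^\top\Sigma^{-1}x)_+^m$ on $\mathbb R^D$, where $m=1/(1-q)$. Building on the elliptical Stein identity of [8], they show that
$$
\nabla_\Sigma\,\mathbb E_{p_m}[f(x)]=\frac{R^2}{2(D+2m+2)}\;\mathbb E_{p_{m+1}}[\nabla^2f(x)].\tag{2}
$$
The formula keeps its Gaussian shape, with the escort $p_{m+1}$ on the right. Does its sign survive too, so that (1) holds with bounded support?

Das Gupta, Eaton, Olkin, Perlman, Savage and Sobel [3] proved (1) for all elliptical densities when one block is one-dimensional. Their arguments do not go beyond cross-covariances of rank one. Correlation inequalities for radial measures in the plane are studied in [4]. For general blocks, conditioning extends Royen's theorem to Gaussian scale mixtures, but these have full support. The Gaussian proofs rely on a determinantal Laplace transform or on stability under convolution, and $p_m$ has neither property.

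In this paper, we prove (1) for every elliptical law whose generator is nonincreasing, with no restriction on dimension, rank or smoothness (Theorem 1). The proof uses the fourth-order expression obtained by applying (2) twice. We control its sign by a Prékopa-type theorem (Theorem 2), and deduce a convexity property in the scale matrix (Theorem 3). The correlation inequality then follows by symmetry. Royen's theorem is not used, so the argument also gives a new proof of it.

## 2 Unimodal Elliptical Distributions

Let $z\in\mathbb R^D$ have density $g(|z|^2)$. For $\Sigma\succeq0$, let $P_\Sigma$ be the law of $\Sigma^{1/2}z$. By rotation invariance, this is also the law of $Nz$ for any square matrix $N$ with $NN^\top=\Sigma$. If $\Sigma\succ0$, its density is
$$
|\Sigma|^{-1/2}g(s(x)),\qquad s(x)=x^\top\Sigma^{-1}x .
$$
We call the family *unimodal* if the generator $g$ is nonincreasing on $(0,\infty)$. The location is zero throughout.

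The bounded-support $q$-Gaussian $p_m$ has generator proportional to $(R^2-s)_+^m$. We allow $m=0$, with the convention $u_+^0=\mathbf 1\{u>0\}$, which gives the uniform law on an ellipsoid. The law depends on $R$ and $\Sigma$ only through $R^2\Sigma$, so we treat $R$ as a free parameter. For fixed $R$ and $\Sigma$ and $m>0$, the density $p_{m'}\propto p_m^{m'/m}$ is the *escort* of $p_m$ of order $m'/m$.

**Lemma 1.**

1. *For a unimodal generator, the law of $z$ is a mixture of uniform laws on centered balls.*
2. *Let $(w,x)\sim p_m$ on $\mathbb R^k\times\mathbb R^D$, with identity scale. Then $x\sim p_{m+k/2}$. Given $w$, the vector $x$ has the law of $(1-|w|^2/R^2)^{1/2}x'$, where $x'\sim p_m$ on $\mathbb R^D$.*

The first fact follows from $g(s)=\int_0^\infty\mathbf 1\{g(s)>u\}\,du$. The second follows by rescaling and from $\int_{\mathbb R^k}(c-|w|^2)_+^m\,dw\propto c_+^{m+k/2}$.

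## 3 A Correlation Inequality for Unimodal Elliptical Laws

Write $\mathbb R^D=\mathbb R^{D_1}\times\dots\times\mathbb R^{D_L}$, and let $\mathcal J$ be the group of matrices $\operatorname{diag}(\pm I_{D_1},\dots,\pm I_{D_L})$. Let $\Sigma_t$ denote $\Sigma$ with all off-diagonal blocks multiplied by $t$. The following theorem is proved in Appendix D.

**Theorem 1 (Elliptical correlation inequality).** *Fix a unimodal generator and $\Sigma\succeq0$. Let $A=A_1\times\dots\times A_L$, where each $A_j\subseteq\mathbb R^{D_j}$ is closed, convex and origin-symmetric. Then*
$$
P_{\Sigma'}(A)\le P_\Sigma(A)\qquad\text{for every }\ \Sigma'\in\operatorname{conv}\{J\Sigma J:J\in\mathcal J\}.\tag{3}
$$
*In particular, $t\mapsto P_{\Sigma_t}(A)$ is nondecreasing on $[0,1]$.*

For Gaussians, the blocks are independent at $t=0$, and (3) gives the familiar product form. That form is false for $p_m$. With identity scale, two orthogonal slabs of half-width $0.9R$ have complements that are disjoint within the support, so the slabs are negatively correlated. The product form becomes true when one factor is measured by an escort.

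**Corollary 1 ($q$-Gaussian correlation inequality).** *Let $A,B\subseteq\mathbb R^D$ be closed, convex and origin-symmetric. Suppose that membership in $A$ depends on $k\le D$ linear functionals, and that $m\ge k/2$. Then, with the same $R$ and $\Sigma\succ0$ in each term,*
$$
p_m(A\cap B)\ \ge\ p_m(A)\,p_{m-k/2}(B).\tag{4}
$$
*For $1\le k<D$, the exponent $m-k/2$ cannot be increased.*

The last factor is the escort of order $1-k(1-q)/2$. Taking $k=D$, $R^2=2m$ and $q\uparrow1$ recovers $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$.

## 4 Prékopa- and Price-type Theorems

Prékopa's theorem [15] states that marginals of log-concave functions are log-concave. It therefore controls second derivatives of marginals. By (2), two derivatives in $\Sigma$ correspond to four derivatives in $x$, so we need a condition of order four.

Let $\mathcal P_k$ be the space of real constant-coefficient differential operators of order at most $k$, constants included. A smooth function $u>0$ on an open subset of $\mathbb R^n$ belongs to the class $\mathcal H$ if the following hold at every point $y$:

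- **(H1)** $\nabla^2\log u(y)\prec0$.
- **(H2)** If $P\in\mathcal P_2$ satisfies $Pu(y)=0$ and $\nabla Pu(y)=0$, then $P^2u(y)\ge0$.

These conditions are modeled on the Hodge–Riemann relations in degrees one and two for volumes of simple polytopes, due to McMullen [11] and Timorin [21]; see also [22]. For $n=1$ they are an infinitesimal form of total positivity of order three, which is classically preserved by convolution [5]. A link between these two subjects, for polynomials in two variables, appears in [10].

**Theorem 2 (Fourth-order Prékopa).** *Let $u\in\mathcal H$ on $\mathbb R^n\times\mathbb R^d$. Suppose that for every multi-index $\alpha$, including $\alpha=0$, and every compact $Y\subset\mathbb R^n$, there are $C,c>0$ such that*
$$
\frac{(\partial^\alpha u)^2}{u}(y,z)\le Ce^{-c\|z\|_1}\qquad\text{on }Y\times\mathbb R^d.\tag{5}
$$
*Then $U(y)=\int u(y,z)\,dz$ belongs to $\mathcal H$. Under (5), condition (H1) alone also passes from $u$ to $U$.*

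The proof, in Appendix B, integrates out one variable at a time. At each step the integrand of $P^2U$ is written as two nonnegative terms plus an exact derivative. The statement resembles the matrix-valued Prékopa theorems of Raufi [17] and Cordero-Erausquin [2]. Those concern positive definite matrices, whereas the relevant matrix here, formed from $u$, $\nabla u$ and $\nabla^2u$, is indefinite.

Next, fix $m\ge0$ and nonzero vectors $a_1,\dots,a_n\in\mathbb R^D$. For $y=(h,r)\in\mathbb R^n\times\mathbb R$, define
$$
V(\Sigma;y)=\int_{\mathbb R^D}\big(r-\tfrac12|z|^2\big)_+^m\ \prod_{i=1}^n\mathbf 1\{a_i^\top\Sigma^{1/2}z\le h_i\}\,dz .\tag{6}
$$
For $r>0$, this is a constant times $r^{m+D/2}$ times the probability of the polyhedron $\{x:a_i^\top x\le h_i\ \forall i\}$ under $p_m$ with $R^2=2r$.

**Theorem 3 (Second-order $q$-Price).** *For every $\lambda\in(0,\infty)^{n+1}$, the function*
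$$
\Psi_\lambda(\Sigma)=\sup_{y\in\mathbb R^{n+1}}\big[\log V(\Sigma;y)-\lambda^\top y\big]
$$
*is finite and convex on the positive definite matrices.*

No symmetry or product structure is assumed here. The proof is in Appendix C. After smoothing, $V=\partial_r^2Z$, where $Z$ is the same integral for the second escort $p_{m+2}$. Along a line $\Sigma+tM$, the Price identity reads $\partial_t\partial_rZ=\Theta Z$ for a fixed second-order operator $\Theta$ in $h$. Every second derivative of $V$ in $(t,y)$ is therefore a fourth derivative of $Z$ in $y$. Theorem 2 then limits the Hessian of $\log V$ to $n+1$ negative directions, and the $y$ variables already account for all of them. This is exactly convexity of the Legendre transform in $t$.

To deduce Theorem 1, note that symmetric sets allow $\lambda$ to take equal values on opposite facets. Then $\Psi_\lambda(J\Sigma J)=\Psi_\lambda(\Sigma)$, and Jensen's inequality applies. For Gaussians, Koldobsky and Montgomery-Smith [7] used log-concavity to sign the second derivative in the cross-covariance at the single point $t=0$. Theorem 3 provides a substitute at every scale matrix.

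## 5 Applications

### 5.1 Correlated and mean-field weight perturbations

The $q$-VSGD method of [20] perturbs weights with isotropic $q$-Gaussian noise, and anisotropic scales are left there for future work. Theorem 1 identifies a trade-off between a full scale matrix $\Sigma$ and its block-diagonal part $\Sigma_0$.

**Proposition 1.** *Let $f(x)=\sum_jf_j(x_j)$, where each $f_j$ is continuous and even and has convex sublevel sets.*

1. *For every unimodal generator and every $c$, both $P_{\Sigma_t}(\max_jf_j(x_j)\le c)$ and $\mathbb E_{\Sigma_t}[e^{-f(x)}]$ are nondecreasing in $t\in[0,1]$.*
2. *If each $f_j$ is $C^2$ and $\Sigma\succ0$, then for $q$-Gaussians with $0\le q<1$,*
$$
\mathbb E_{\Sigma}\big|\Sigma^{1/2}\nabla f(x)\big|^2\ \ge\ \mathbb E_{\Sigma_0}\big|\Sigma_0^{1/2}\nabla f(x)\big|^2 .
$$

The gradients have mean zero by symmetry, so the second part compares total variances of the whitened pathwise estimator. For such losses, correlating the blocks makes it more likely that all of them stay in their low-loss regions, but it also makes this estimator noisier. The proof is in Appendix D.

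### 5.2 Cylinders in the ball and on the sphere

Call $A\subseteq\mathbb R^N$ a *cylinder over* a subspace $E$ if $A=A'+E^\perp$ for a closed, convex, origin-symmetric set $A'\subseteq E$.

**Proposition 2.** *Let $A_1,\dots,A_L$ be cylinders over $E_1,\dots,E_L$, and put $D=\sum_j\dim E_j$. Let $\nu$ be the uniform law on a centered ball with $N\ge D$, or on a centered sphere with $N\ge D+2$. Then $\nu(\bigcap_jO_jA_j)$ is minimized over orthogonal matrices $O_j$ when the subspaces $O_jE_j$ are mutually orthogonal.*

*Proof.* Fix an orthonormal basis of each $E_j$, and record the coordinates of a $\nu$-random point in the rotated bases. The resulting vector has law $P_\Sigma$, where $\Sigma$ is a Gram matrix with identity diagonal blocks. The generator is that of $p_m$, with $m=(N-D)/2$ for the ball and $m=(N-D)/2-1$ for the sphere. In both cases $m\ge0$, so Theorem 1 applies with $\Sigma'=I$. ∎

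## 6 Conclusion

We have shown that Royen's monotonicity theorem holds for all unimodal elliptical laws. The escort form of Price's theorem turns derivatives in the scale matrix into derivatives in the facet positions and the support radius. A fourth-order Prékopa theorem then supplies the sign.

We do not settle the case of non-monotone generators, which includes spheres with $N=D$ or $N=D+1$ in Proposition 2. There the analogue of (6) need not be log-concave, and the Legendre transform loses information. It would also be useful to know whether Theorem 2 has analogues of every order.

## References

1. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
2. D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.* 351, 2019.
3. S. Das Gupta, M. L. Eaton, I. Olkin, M. Perlman, L. J. Savage and M. Sobel. Inequalities on the probability content of convex regions for elliptically contoured distributions. *Proc. Sixth Berkeley Symp.*, vol. 2, 241–265, 1972.
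4. A. Figalli, F. Maggi and A. Pratelli. A geometric approach to correlation inequalities in the plane. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
5. S. Karlin. *Total Positivity*, vol. I. Stanford University Press, 1968.
6. C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.* 38, 1967.
7. A. Koldobsky and S. J. Montgomery-Smith. Inequalities of correlation type for symmetric stable random vectors. arXiv:math/9503212.
8. Z. Landsman, S. Vanduffel and J. Yao. A note on Stein's lemma for multivariate elliptical distributions. *J. Statist. Plann. Inference* 143, 2013.
9. R. Latała and D. Matlak. Royen's proof of the Gaussian correlation inequality. In *Geometric Aspects of Functional Analysis*, Springer, 2017.
10. P. Macias Marques, C. McDaniel, A. Seceleanu and J. Watanabe. Higher Lorentzian polynomials, higher Hessians, and the Hodge–Riemann relations for graded oriented Artinian Gorenstein algebras in codimension two. Preprint, 2022.
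11. P. McMullen. On simple polytopes. *Invent. Math.* 113, 1993.
12. E. Milman. Gaussian correlation via inverse Brascamp–Lieb. arXiv:2501.11018.
13. S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.
14. L. D. Pitt. A Gaussian correlation inequality for symmetric convex sets. *Ann. Probab.* 5, 1977.
15. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.
16. R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.
17. H. Raufi. Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. Preprint, 2013.
18. T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
19. Z. Šidák. On multivariate normal probabilities of rectangles: their dependence on correlations. *Ann. Math. Statist.* 39, 1968.
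20. S. Sklaviadis, T. Möllenhoff, A. F. T. Martins, M. A. T. Figueiredo and M. E. Khan. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673.
21. V. A. Timorin. An analogue of the Hodge–Riemann relations for simple convex polytopes. *Russian Math. Surveys* 54, 1999.
22. R. van Handel. Shephard's inequalities, Hodge–Riemann relations, and a conjecture of Fedotov. arXiv:2109.05169.

## Appendix A. The class $\mathcal H$

**A bilinear form.** At a fixed point $y\in\mathbb R^n$, define the symmetric form $B_u(P,Q)=(PQu)(y)$ on $\mathcal P_2$. Its *index* is the largest dimension of a subspace on which it is negative definite.

Let $\mathcal N=\{\xi\in\mathcal P_1:\xi u(y)=0\}$. Its elements are $\xi=\partial_v-\partial_v\log u(y)$ for $v\in\mathbb R^n$, and they satisfy
$$
B_u(\xi,\xi)=u(y)\,\partial_v^2\log u(y).\tag{7}
$$
So (H1) says that $B_u$ is negative definite on $\mathcal N$. In that case $B_u$ is nondegenerate on $\mathcal P_1$, and there is a $B_u$-orthogonal decomposition
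$$
\mathcal P_2=\mathbb R\oplus\mathcal N\oplus\mathcal Q,\qquad \mathcal Q=\mathcal P_1^{\perp}.
$$
Condition (H2) says that $B_u$ is nonnegative on $\mathcal Q$. Hence, **given (H1), condition (H2) holds if and only if $B_u$ has index exactly $n$.**

Let $\phi(y)=1/(1+e^{-y})$ be the logistic function.

**Lemma 2.**

1. *Both (H1) and membership in $\mathcal H$ are preserved by invertible affine changes of variables, and by products $u(y)\tilde u(\tilde y)$ in separate variables.*
2. *The functions $\phi$ and $\phi'$ belong to $\mathcal H$. On $(0,\infty)$, the function $y^\alpha$ satisfies (H1) for $\alpha>0$ and belongs to $\mathcal H$ for $\alpha\ge1$.*

*Proof.* Affine changes preserve each $\mathcal P_k$, and the claims about (H1) in part 1 are immediate. For a product, $B_{u\tilde u}(P\tilde P,Q\tilde Q)=B_u(P,Q)B_{\tilde u}(\tilde P,\tilde Q)$. The orthogonal complement of $\mathcal P_1$ is therefore the orthogonal sum $\mathcal Q\oplus\tilde{\mathcal Q}\oplus(\mathcal N\otimes\tilde{\mathcal N})$. The form is nonnegative on the first two summands. On the third it is a tensor product of two negative definite forms, so it is positive definite.

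For part 2, work in one variable and put $c_j=(\log u)^{(j)}(y)$ and $\omega=-(\log u)''$. Multiplying $u$ by the exponential of an affine function shifts $\partial$ by a constant and does not affect (H1) or (H2). So we may assume $u(y)=1$ and $u'(y)=0$. Then $u''=c_2$, $u'''=c_3$ and $u''''=c_4+3c_2^2$ at $y$. If $\omega>0$, the space $\mathcal Q$ is spanned by $P=\partial^2-(c_3/c_2)\partial-c_2$, and
$$
B_u(P,P)=c_4+2c_2^2-c_3^2/c_2=\omega\,\big(2\omega-(\log\omega)''\big).
$$
For $\phi$ and $\phi'$ we have $\omega=\phi'$ and $\omega=2\phi'$ respectively. In both cases $(\log\omega)''=-2\phi'<0$. For $y^\alpha$ we have $\omega=\alpha/y^2$ and $(\log\omega)''=2/y^2$. ∎

**Lemma 3 (Radial functions).** *Let $\kappa>0$ satisfy (H1) on $\mathbb R$, with $\kappa'>0$. Then $u(r,z)=\kappa(r-\frac12|z|^2)$ satisfies (H1) on $\mathbb R\times\mathbb R^D$. If in addition $\kappa\in\mathcal H$, $\kappa'$ satisfies (H1), and $\kappa''\ge0$, then $u\in\mathcal H$.*

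*Proof.* For each $v$, the affine map $(r,z)\mapsto(r+v^\top z+\frac12|v|^2,\ z+v)$ preserves $u$. It therefore suffices to consider points with $z=0$. There the Hessian of $\log u$ is $\operatorname{diag}\big((\log\kappa)'',\,-(\log\kappa)'I_D\big)\prec0$.

For a symmetric matrix $M$, put
$$
P_M=\sum_{i,j}M_{ij}\partial_{z_i}\partial_{z_j}+\operatorname{tr}(M)\,\partial_r,
\qquad\text{so that}\qquad
P_Mu=\kappa''\big(r-\tfrac12|z|^2\big)\,z^\top Mz .
$$
This formula and the evenness of $u$ in each $z_i$ show that, at $z=0$, the space $\mathcal P_2$ is the orthogonal direct sum of the following subspaces.

- The operators $P_M$. Here $B_u(P_M,P_M)=2\kappa''\operatorname{tr}(M^2)\ge0$, so the index is $0$.
- The span of $1,\partial_r,\partial_r^2$. Here $B_u=B_\kappa$, which has index $1$.
- For each $i\le D$, the span of $\partial_{z_i}$ and $\partial_r\partial_{z_i}$. Here $B_u$ has matrix $-\begin{pmatrix}\kappa'&\kappa''\\ \kappa''&\kappa'''\end{pmatrix}$. Its determinant is negative by (H1) for $\kappa'$, so the index is $1$.

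The total index is $D+1$, as required. ∎

## Appendix B. Proof of the Prékopa-type theorem

We first integrate out a single variable. The half-line case is needed in Appendix C.

**Lemma 4.** *Let $I=\mathbb R$ or $I=(0,\infty)$, and let $u>0$ be smooth on $\mathbb R^n\times I$. In the second case, assume that $u(y,\tau)\to0$ as $\tau\downarrow0$. Suppose that for every multi-index $\alpha$, including $\alpha=0$, and every compact $Y$, there are $C,c>0$ with*
$$
(\partial_y^\alpha u)^2/u\le Ce^{-c|\tau|}\qquad\text{on }Y\times I.\tag{8}
$$
*Let $U(y)=\int_Iu(y,\tau)\,d\tau$. If $u$ satisfies (H1), so does $U$. If $u\in\mathcal H$, then $U\in\mathcal H$.*

*Proof.* By (8), $u$ and all its $y$-derivatives decay exponentially in $\tau$, locally uniformly in $y$. So $U$ is smooth and may be differentiated under the integral. Fix $y$.

**Condition (H1).** This part is classical. The Brascamp–Lieb inequality [1] states that $\operatorname{Var}(\psi)\le\mathbb E[\psi'^2/W'']$ for square-integrable $C^1$ functions $\psi$, under a probability density proportional to $e^{-W}$ on an interval with $W''>0$. Apply it to $W=-\log u(y,\cdot)$. For $v\ne0$, with subscripts denoting derivatives,
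$$
-\partial_v^2\log U=\mathbb E[W_{vv}]-\operatorname{Var}(W_v)\ \ge\ \mathbb E\big[W_{vv}-W_{v\tau}^2/W_{\tau\tau}\big]>0 .
$$

**Truncation.** Now let $u\in\mathcal H$. Let $\mathcal P_k$ denote operators in $y$ alone, and $\widetilde{\mathcal P}_k$ operators in $(y,\tau)$. Write $T=\partial/\partial\tau$ and $B_\tau(P,Q)=(PQu)(y,\tau)$.

The function $\log u(y,\cdot)$ is concave and tends to $-\infty$ at both ends of $I$. Hence $|T\log u|$ is bounded away from zero near an infinite end, and tends to infinity at a finite end. For $a<b$ close to the two ends, define a form on $\mathcal P_2$ by
$$
B^{ab}(P,Q)=\int_a^bB_\tau(P,Q)\,d\tau-\left[\frac{Pu\cdot Qu}{Tu}\right]_{\tau=a}^{\tau=b}.
$$
By (8), the boundary terms are at most $Ce^{-c|\tau|}/|T\log u|$ in absolute value. Thus $B^{ab}\to B_U$ as $[a,b]$ exhausts $I$. We will show that, for $P\in\mathcal P_2$,
$$
B^{ab}(P,\eta)=0\ \text{ for all }\eta\in\mathcal P_1\qquad\Longrightarrow\qquad B^{ab}(P,P)\ge0.\tag{9}
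$$

This suffices. Indeed, $B_U$ is nondegenerate on $\mathcal P_1$ by (H1), so $B^{ab}$ is eventually nondegenerate there too. If $P$ is $B_U$-orthogonal to $\mathcal P_1$, then its $B^{ab}$-orthogonal projection $\pi^{ab}P$ onto $\mathcal P_1$ tends to zero. Applying (9) to $P-\pi^{ab}P$ and passing to the limit gives $B_U(P,P)\ge0$.

**A correction along the fiber.** Let $P$ satisfy the hypothesis of (9). Let $\gamma_a$ and $\gamma_b$ be the values of $-Pu/Tu$ at $\tau=a$ and $\tau=b$. Since $B_\tau$ is nondegenerate on $\widetilde{\mathcal P}_1$, there is a unique smooth curve $\xi:[a,b]\to\widetilde{\mathcal P}_1$ such that
$$
B_\tau(\xi(\tau),\eta)=\gamma_a\,(\eta u)(y,a)-\int_a^\tau B_\sigma(P,\eta)\,d\sigma\qquad\text{for all }\eta\in\widetilde{\mathcal P}_1.\tag{10}
$$
For each $\tau$, we regard $\xi(\tau)$ as a constant-coefficient operator. Thus $T\xi\in\widetilde{\mathcal P}_2$ denotes a product of operators, while $\dot\xi\in\widetilde{\mathcal P}_1$ denotes the velocity of the curve.

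Taking $\eta=T$ in (10) gives
$$
B_\tau(\xi,T)=-Pu(y,\tau).\tag{11}
$$
By (10), $\xi(a)$ is the constant $\gamma_a$. At $\tau=b$, the right-hand side of (10) equals $\gamma_b\,(\eta u)(y,b)$. For $\eta\in\mathcal P_1$ this is the hypothesis of (9), and for $\eta=T$ it is (11). Hence $\xi(b)$ is the constant $\gamma_b$.

**Two signs.** Put $Q=P+T\xi+\dot\xi$. Differentiating (10) in $\tau$ gives $B_\tau(Q,\eta)=0$ for all $\eta\in\widetilde{\mathcal P}_1$. By (H2),
$$
B_\tau(Q,Q)\ge0 .
$$
Taking $\eta=1$ and using (11) gives $B_\tau(\dot\xi,1)=0$. By (H1),
$$
B_\tau(\dot\xi,\dot\xi)\le0 .
$$

**Integration.** Let $E(\tau)=2B_\tau(P,\xi)+B_\tau(T\xi,\xi)$. The form $B_\tau$ depends only on the product of its arguments, so
$$
\dot E=2B_\tau(P,T\xi)+2B_\tau(P,\dot\xi)+B_\tau(T\xi,T\xi)+2B_\tau(T\xi,\dot\xi).
$$
Therefore
$$
B_\tau(P,P)+\dot E=B_\tau(Q,Q)-B_\tau(\dot\xi,\dot\xi)\ \ge\ 0 .
$$
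At both endpoints $\xi$ is the constant $-Pu/Tu$, so $E=-(Pu)^2/Tu$ there. Integrating over $[a,b]$ gives $B^{ab}(P,P)\ge0$. This proves (9). ∎

*Proof of Theorem 2.* Apply Lemma 4 to the last coordinate of $z$, and call the result $u_1$. By the Cauchy–Schwarz inequality,
$$
\frac{(\partial^\alpha u_1)^2}{u_1}\le\int\frac{(\partial^\alpha u)^2}{u}\,dz_d ,
$$
so $u_1$ again satisfies (5). Repeating this $d$ times proves both statements. ∎

## Appendix C. Proof of the second-order $q$-Price theorem

**Smoothing the generator.** Let $\zeta$ be a random variable with density $\phi'$. For $\alpha\ge0$, define
$$
k_\alpha(r)=\frac{\mathbb E\,(r-\zeta)_+^\alpha}{\Gamma(\alpha+1)}=\frac1{\Gamma(\alpha+1)}\int_0^\infty\tau^\alpha\phi'(r-\tau)\,d\tau .
$$
Then $k_0=\phi$ and $k_{\alpha+1}'=k_\alpha$. From $\phi'=\phi(1-\phi)$ we get $\phi'(r)\le e^r$, and $|\phi^{(j)}|\le C_j\phi'\le C_j\phi$ for $j\ge1$. Consequently,
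$$
|k_\alpha^{(j)}|\le C_{j+1}k_\alpha,\qquad k_\alpha(r)\le e^r,\qquad k_\alpha(r)\le C(1+|r|)^\alpha.\tag{12}
$$
By Lemmas 2 and 4, $k_\alpha$ satisfies (H1) for every $\alpha\ge0$ and belongs to $\mathcal H$ for $\alpha\ge1$. Since $k_\alpha$ is nondecreasing and strictly log-concave, $k_\alpha'>0$.

Fix $\varepsilon>0$ and put $\kappa(r)=\Gamma(m+1)\,\varepsilon^{m+2}k_{m+2}(r/\varepsilon)$. Then $\kappa''(r)=\mathbb E(r-\varepsilon\zeta)_+^m$. The function $\kappa$ meets all the hypotheses of Lemma 3, and $\kappa''$ meets those of its first statement.

**Smoothing the polyhedron.** Define
$$
F_h(x)=\prod_{i=1}^n\phi\Big(\frac{h_i-a_i^\top x}{\varepsilon}\Big),\qquad
Z(\Sigma;y)=\int\kappa\big(r-\tfrac12|z|^2\big)F_h(\Sigma^{1/2}z)\,dz,\qquad V_\varepsilon=\partial_r^2Z .
$$
If $\boldsymbol\zeta$ consists of $n+1$ independent copies of $\zeta$, then
$$
V_\varepsilon(\Sigma;y)=\mathbb E\,V(\Sigma;y-\varepsilon\boldsymbol\zeta).\tag{13}
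$$

Put $b_i=\Sigma^{1/2}a_i$. In the variables $(h_i-b_i^\top z)_{i\le n}$ and $(r,z)$, the integrand $u$ of $Z$ is a product of functions of separate variables. Hence $u\in\mathcal H$ by Lemmas 2 and 3. By (12), we have $|\partial^\alpha u|\le C(1+|z|)^{|\alpha|}u$ and $u\le Ce^{(r-|z|^2/2)/\varepsilon}$, so (5) holds.

Theorem 2 now shows that $Z(\Sigma;\cdot)\in\mathcal H$, so $B_Z$ has index $n+1$. The same argument with $\kappa''$ in place of $\kappa$ shows that $V_\varepsilon(\Sigma;\cdot)$ satisfies (H1).

**The Price identity.** Consider a line $\Sigma+tM$, with $M$ symmetric, on the interval where it is positive definite. Let $S=(\Sigma+tM)^{1/2}$, so that $S\dot S+\dot SS=M$. The bounds above also allow differentiation in $t$ under the integral. Since $z\,\kappa'(r-\frac12|z|^2)=-\nabla_z\,\kappa(r-\frac12|z|^2)$, integration by parts gives
$$
\begin{aligned}
\partial_t\partial_rZ&=\int\kappa'\big(r-\tfrac12|z|^2\big)\,\nabla F_h(Sz)^\top\dot Sz\,dz\\
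&=\frac12\int\kappa\big(r-\tfrac12|z|^2\big)\operatorname{tr}\big(M\nabla^2F_h(Sz)\big)\,dz .
\end{aligned}
$$
This is (2) for the smoothed generator. On $F_h$, the operator $\nabla_x$ acts as $-\sum_ia_i\partial_{h_i}$. Therefore
$$
\partial_t\partial_rZ=\Theta Z,\qquad\Theta=\frac12\sum_{i,j}(a_i^\top Ma_j)\,\partial_{h_i}\partial_{h_j}.\tag{14}
$$
The coefficients of $\Theta$ depend on neither $t$ nor $y$.

**Counting negative directions.** Define a linear map $\iota$, from operators of order at most one in $(t,y)$ to operators of order at most two in $y$, by
$$
\iota(1)=\partial_r,\qquad\iota(\partial_{y_j})=\partial_r\partial_{y_j},\qquad\iota(\partial_t)=\Theta .
$$
By (14), $\partial_r\xi Z=\iota(\xi)Z$ identically in $(t,y)$. All these operators commute, so
$$
\xi^2V_\varepsilon=(\partial_r\xi)^2Z=\iota(\xi)^2Z .\tag{15}
$$

Let $\ell(t,y)=\log V_\varepsilon$, and suppose that its Hessian in all $n+2$ variables were negative definite at some point. By (7), the left-hand side of (15) would be a negative definite form on a space of dimension $n+2$. The map $\iota$ would then be injective on that space, and $B_Z$ would be negative definite on its image. This contradicts the fact that $B_Z$ has index $n+1$.

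So the full Hessian is nowhere negative definite. Since $\ell_{yy}\prec0$, the Schur complement must be nonnegative:
$$
\ell_{tt}-\ell_{ty}\,\ell_{yy}^{-1}\,\ell_{yt}\ge0 .\tag{16}
$$

**The Legendre transform.** Take $\varepsilon<1/\max_j\lambda_j$. Put $\theta_i(v)=e^{-\lambda_iv}\phi(v/\varepsilon)$ for $i\le n$, and $\theta_{n+1}(v)=e^{-\lambda_{n+1}v}\kappa''(v)$. By (12), these functions are bounded and vanish at $\pm\infty$. Moreover,
$$
e^{-\lambda^\top y}V_\varepsilon=\int\theta_{n+1}\big(r-\tfrac12|z|^2\big)\prod_{i\le n}\theta_i(h_i-b_i^\top z)\;e^{-\lambda_{n+1}|z|^2/2-\sum_{i\le n}\lambda_ib_i^\top z}\,dz .\tag{17}
$$
By dominated convergence, this tends to zero as $|y|\to\infty$. So $\ell(t,y)-\lambda^\top y$ has a unique maximizer $y(t)$, which is smooth by the implicit function theorem.

Call the maximum value $\Psi^\varepsilon_\lambda(\Sigma+tM)$. Differentiating $\ell_y(t,y(t))=\lambda$ gives $\dot y=-\ell_{yy}^{-1}\ell_{yt}$. Hence the second derivative of the maximum value is the left-hand side of (16), evaluated at $(t,y(t))$. Thus $\Psi^\varepsilon_\lambda$ is convex.

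**Removing the smoothing.** Formula (17) also holds for $V$, with the bounded functions $e^{-\lambda_iv}\mathbf 1\{v\ge0\}$ and $e^{-\lambda_{n+1}v}v_+^m$. Since $V$ is not identically zero, $\Psi_\lambda$ is finite. By (13),
$$
\Psi_\lambda^\varepsilon\le\Psi_\lambda+\log\mathbb E\,e^{-\varepsilon\lambda^\top\boldsymbol\zeta},
$$
and the last term tends to zero with $\varepsilon$. In the other direction, $V$ is continuous in $y$. So (13) and Fatou's lemma give $\liminf_{\varepsilon\to0}V_\varepsilon\ge V$ pointwise, and hence $\liminf_{\varepsilon\to0}\Psi_\lambda^\varepsilon\ge\Psi_\lambda$. Thus $\Psi_\lambda$ is a pointwise limit of convex functions. This proves Theorem 3. ∎

## Appendix D. Proofs of the correlation inequality and its consequences

### D.1 Theorem 1

**Reductions.** By Lemma 1, we may assume that $z$ is uniform on a ball of radius $R$.

A nonempty closed symmetric convex set is a countable intersection of slabs $\{|a^\top x|\le1\}$, with $a$ ranging over a dense subset of its polar. By continuity of measures from above, we may therefore assume that
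$$
A=\{x:a_i^\top x\le1,\ i=1,\dots,n\},
$$
where the $a_i$ are nonzero, are listed in opposite pairs, and each lie in a single block.

For such a set, $P_\Sigma(A)$ is continuous in $\Sigma\succeq0$, because each event $\{a_i^\top\Sigma^{1/2}z=1\}$ is null. Adding the same multiple of $I$ to $\Sigma$ and $\Sigma'$ preserves the hypothesis of (3). So we may assume that $\Sigma\succ0$, and then also $\Sigma'\succ0$.

Take $m=0$ in (6), and let $y_0=(1,\dots,1,R^2/2)$. It remains to show that $V(\Sigma';y_0)\le V(\Sigma;y_0)$.

**A symmetric supergradient.** Each $J\in\mathcal J$ swaps the two members of some of the pairs and fixes the other $a_i$. Let $\pi_J$ be the corresponding permutation of the coordinates of $y$, which fixes $r$. If $x\sim P_\Sigma$, then $Jx\sim P_{J\Sigma J}$. Therefore
$$
V(J\Sigma J;y)=V(\Sigma;\pi_Jy).\tag{18}
$$

The function $\log V(\Sigma;\cdot)$ is concave by Prékopa's theorem. It is also nondecreasing in each coordinate and finite near $y_0$. So it has a supergradient $\lambda\ge0$ at $y_0$:
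$$
\log V(\Sigma;y)-\lambda^\top y\le\log V(\Sigma;y_0)-\lambda^\top y_0\qquad\text{for all }y.\tag{19}
$$
By (18) with $J=-I$, the vector $\pi_{-I}\lambda$ is a supergradient too. Averaging the two, we may assume that $\lambda$ takes equal values on each pair. Then every $\pi_J$ fixes $\lambda$.

**Jensen's inequality.** For $0<\delta<1$, let $\lambda_\delta=(1-\delta)\lambda+\delta\mathbf 1$. This vector is positive and is fixed by every $\pi_J$. So (18) gives $\Psi_{\lambda_\delta}(J\Sigma J)=\Psi_{\lambda_\delta}(\Sigma)$ for all $J$. By Theorem 3 and (19),
$$
\begin{aligned}
\log V(\Sigma';y_0)-\lambda_\delta^\top y_0&\le\Psi_{\lambda_\delta}(\Sigma')\le\Psi_{\lambda_\delta}(\Sigma)\\
&\le(1-\delta)\big[\log V(\Sigma;y_0)-\lambda^\top y_0\big]+\delta\,\Psi_{\mathbf 1}(\Sigma).
\end{aligned}
$$
Letting $\delta\downarrow0$ proves (3).

Finally, $\Sigma_0$ is the average of $J\Sigma_tJ$ over $\mathcal J$. For $0\le t'<t\le1$, we have $\Sigma_{t'}=(t'/t)\Sigma_t+(1-t'/t)\Sigma_0$. Applying (3) to $\Sigma_t$ gives the monotonicity. ∎

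### D.2 Corollary 1

After a linear change of variables, we may assume that $\Sigma=I$ and $A=\{x:Ux\in A'\}$. Here $U$ is a $k\times D$ matrix with orthonormal rows, and $A'$ is closed, convex and symmetric.

Let $(w,x)\sim p_{m-k/2}$ on $\mathbb R^k\times\mathbb R^D$. This law is unimodal because $m\ge k/2$, and $x\sim p_m$ by Lemma 1. The vector $(Ux,x)$ is a linear image of $(w,x)$, with scale matrix $\begin{pmatrix}I&U\\U^\top&I\end{pmatrix}$. Theorem 1 gives
$$
p_m(A\cap B)=P(Ux\in A',\ x\in B)\ \ge\ P(w\in A',\ x\in B).
$$
Since $B$ is star-shaped about the origin, Lemma 1 gives $P(x\in B\mid w)\ge p_{m-k/2}(B)$. By rotation invariance, $w$ has the same law as $Ux$, so $P(w\in A')=p_m(A)$. This proves (4).

For optimality, let $U$ select the first $k<D$ coordinates. Take $A=\{|Ux|\le\delta\}$ and $B=\{|e_D^\top x|\le R/2\}$. As $\delta\downarrow0$, the ratio $p_m(A\cap B)/p_m(A)$ tends to the probability of the slab under exponent $m$ in dimension $D-k$. By Lemma 1, this equals $p_{m-k/2}(B)$.

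Under $p_{m'}$, the last coordinate has density proportional to $(R^2-u^2)_+^{m'+(D-1)/2}$. Hence $p_{m'}(B)$ is strictly increasing in $m'$, and (4) fails for every larger exponent. ∎

### D.3 Proposition 1

The first claim of part 1 is Theorem 1 with $A_j=\{f_j\le c\}$. For the second claim, write
$$
e^{-f_j}=\int_{\mathbb R}\mathbf 1\{f_j\le u\}\,e^{-u}\,du
$$
and integrate the inequality of Theorem 1 over the levels.

For part 2, note that $0\le q<1$ means $m\ge1$. By continuity in $m$, we may assume that $m>1$. The supports of the laws with scales $\Sigma_t$, $t\in[0,1]$, lie in a common compact set. Choose $c$ larger than every $f_j$ on this set. There,
$$
c-f_j=\int_{-\infty}^c\mathbf 1\{f_j\le u\}\,du .
$$
Fix $i\ne j$. By Theorem 1, the expectation of $(c-f_i(x_i))(c-f_j(x_j))$ under $p_{m-1}$ with scale $\Sigma_t$ is nondecreasing in $t$. By (2), its derivative at $t=1$ is a positive multiple of
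$$
\mathbb E_{p_m}\big[\nabla f_i(x_i)^\top\Sigma_{ij}\nabla f_j(x_j)\big],
$$
so this quantity is nonnegative.

These quantities are the off-diagonal terms of $\mathbb E_\Sigma[\nabla f^\top\Sigma\nabla f]$. The diagonal terms depend only on $\Sigma_{jj}$ and on the marginal law of $x_j$, and both are the same for $\Sigma$ and $\Sigma_0$. ∎
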